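\documentclass[10pt,leqno]{amsart}
\usepackage{amssymb,mathtools,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bit}{\operatorname{bit}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[The Complexity of Local Switching Point Optimization]
{The Complexity of Local Switching Point Optimization for Linear Parabolic Equations}
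\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{49M37, 49K20, 68Q17, 90C26}
\keywords{Switching point optimization, stationary points, proximal gradient method, CLS, PLS}

\begin{abstract}
We study the cost of computing stationary points when the on/off times of a single source in a linear parabolic equation are optimized for a tracking functional. The proximal gradient method analyzed by Buchheim, Meyer, and Musalatov reaches an $\varepsilon$-stationary point after a number of steps polynomial in $1/\varepsilon$. We show that no algorithm achieves the same guarantees in time polynomial in the input size and $\log(1/\varepsilon)$, unless all of PLS is solvable in polynomial time.

Fix a self-adjoint, positive definite operator with compact resolvent and any nonzero form function that is not an eigenvector and meets mild regularity and computability conditions. The number of switching points, the target, and $\varepsilon$ form the input. For every positive Tikhonov parameter, finding an $\varepsilon$-stationary point is CLS-complete. With or without a Tikhonov term, finding one that is, up to $\varepsilon$, no worse than a given initial guess is PLS-complete. This covers the heat equation on the unit square with a Gaussian source, and even a system of two linear ODEs.
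\end{abstract}

\maketitle

\section{Introduction}

We consider a linear parabolic equation whose source is switched on and off at an even number of times $\tau_1,\dots,\tau_n$, namely
\begin{equation}\label{eq:state}
y'(t)+Ay(t)=u_\tau(t)\,\psi,\quad t\in(0,T),\quad y(0)=y_0,
\qquad u_\tau:=\sum_{i\text{ odd}}\chi_{[\tau_i,\tau_{i+1})}.
\end{equation}
Here $A$ is a self-adjoint, positive definite operator with compact resolvent in a Hilbert space $X$, and $\psi\in X$ is a form function. With $y_\tau$ denoting the solution, the switching times are to be chosen according to
\begin{equation}\tag{P}\label{eq:P}
\left\{\quad
\begin{aligned}
\min\quad&\JJ(\tau):=\tfrac12\|y_\tau-y_d\|_{L^2(0,T;X)}^2+\tfrac\alpha2|\tau-\tau^d|^2\\
\text{s.t.}\quad&\tau\in\PP:=\{\tau\in\R^n: 0\le\tau_1\le\dots\le\tau_n\le T\}.
\end{aligned}\right.
\end{equation}

This is a linear-quadratic case of the problem studied by Buchheim, Meyer, and Musalatov \cite{BMM26}. They show that a proximal gradient method decreases $\JJ$ and accumulates only at stationary points. If $\nabla\JJ$ is Lipschitz continuous, the smallest residual after $k$ steps is $O(k^{-1/2})$, see \cite[Theorem~4.5 and Corollary~4.7]{BMM26}. They also note that more efficient local methods are available \cite[Remark~4.9]{BMM26}. We ask how much faster a local method can be in the worst case. A global linear rate with polynomially controlled constants, for instance, would lead to a running time polynomial in $\log(1/\varepsilon)$.

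Theorem~\ref{thm:main} excludes this under standard complexity assumptions. We fix $A$, $T$, $\alpha$, and any $\psi\ne0$ that is not an eigenvector of $A$ and satisfies the regularity and computability conditions of Section~\ref{sec:setting}. The input consists of $n$, $\tau^d$, an explicitly given target $y_d$, and the binary encoding of $\varepsilon$. If $\alpha>0$, computing an $\varepsilon$-stationary point is complete for the class CLS. It is thus as hard as computing an approximate KKT point of an arbitrary efficiently computable smooth function on a polytope. If the point must also be no worse, up to $\varepsilon$, than a given initial guess, the problem is complete for the class PLS of all polynomial local search problems, for every $\alpha\ge0$.

\begin{remark}
The second problem asks for what a descent method delivers. The first one is trivial for $\alpha=0$, because the adjoint state vanishes at the final time, so that $\tau=(T,\dots,T)$ is stationary.
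\end{remark}

We next relate this result to earlier work. Derivatives with respect to switching times and local methods based on them are developed in \cite{EWA06,SOG17} for ODEs and in \cite{RH16,BMM26} for PDEs. The complexity results on switching problems known to us concern global optimization or rounding under combinatorial constraints \cite{BK20,Buc25}. In particular, the NP-hardness in \cite{Buc25} comes from general linear constraints on the switching points, whereas \eqref{eq:P} has only the ordering constraints.

The classes PLS, PPAD, and CLS were introduced in \cite{JPY88,Pap94,DP11}. Fearnley, Goldberg, Hollender, and Savani \cite{FGHS23} proved that $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ and that the KKT problem on the unit square is CLS-complete. Under cryptographic assumptions, CLS contains problems that cannot be solved in polynomial time \cite{HY20}. Finding unconstrained stationary points is PLS-complete \cite{HZ23}.

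Closest to our result are the CLS-completeness theorems for explicit polynomials of degree five \cite{BR21} and for box-constrained quadratic programs \cite{FGHS24}. Recent refinements treat polynomially bounded coefficients \cite{DFI26} and Hessians with two negative eigenvalues \cite{Cub26}. For quadratic programs of treewidth two, global minimization is NP-hard \cite{DK26}. In all these works the couplings between the variables belong to the input. In \eqref{eq:P} they are the values of one fixed kernel, and the target contributes only separable terms. If $\dim X=2$, the off-diagonal blocks of the coupling matrix even have rank at most two.

We therefore prove hardness for separable perturbations of pentadiagonal quadratic forms, and then show that these forms can be realized by the kernel of \emph{every} admissible pair $(A,\psi)$. The first part borrows the simulation of machines by smooth planar maps \cite{Moo90}, the packing of bits into one register \cite{DFS20}, uncomputation \cite{Ben73}, and Gaussian quasi-interpolation \cite{MS96}. Shifted grids of bumps and the transport of gradients through penalty terms are adapted from \cite{FGHS24}. The second part perturbs the classical fact that Green's matrices of Sturm--Liouville operators have tridiagonal inverses \cite{GK02}.

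Section~\ref{sec:setting} fixes the setting and states the main theorem. In Section~\ref{sec:chains}, smooth functions of two variables are approximated by scalar recursions, which Section~\ref{sec:penalty} turns into pentadiagonal problems. Section~\ref{sec:kernel} embeds their matrices into the parabolic kernel, and Section~\ref{sec:target} constructs the desired state. The hardness proof is completed in Section~\ref{sec:proof}. The appendix treats the evaluation of $\JJ$ and membership in CLS and PLS.

\section{Notation, Assumptions on the Data, and Statement of the Main Result}\label{sec:setting}

We write $|\cdot|$ for the Euclidean norm and the associated matrix norm, and $\|F\|_{C^1}:=\max\{\sup|F|,\sup|\nabla F|\}$. A matrix $Q$ is pentadiagonal if $Q_{ij}=0$ for $|i-j|>2$. The following data are fixed throughout and are not part of the input.

\begin{assumption}[Operator]\label{ass:op}
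The numbers $T>0$ and $\alpha\ge0$ are rational. The operator $A$ is self-adjoint and positive definite with compact resolvent in the real Hilbert space $X$, and $y_0\in X$.
\end{assumption}

\begin{assumption}[Form function]\label{ass:psi}
The form function $\psi\neq0$ is not an eigenvector of $A$, and $\psi\in D(A^\theta)$ for some rational $\theta\in(0,\frac12]$.
\end{assumption}

For the heat equation in the setting of \cite[Section~5]{BMM26}, this regularity is the standing assumption on form functions made there. Let $(\varphi_j)$ be an orthonormal eigenbasis with eigenvalues $\lambda_j$, put $c_j:=(\psi,\varphi_j)$, and number the basis so that $c_1\ne0$. We set
\[
h(t):=(\psi,e^{-tA}\psi)=\sum_jc_j^2e^{-\lambda_jt}.
\]

\begin{assumption}[Computability]\label{ass:comp}
The numbers $\lambda_1$, $c_1$, and $h(t)$ for rational $t\in[0,2T]$ can be computed to accuracy $2^{-s}$ in time polynomial in $s$ and the encoding length of $t$.
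\end{assumption}

\begin{example}
All assumptions hold for $X=\R^2$, $A=\operatorname{diag}(1,2)$, $\psi=(1,1)$, and for the Dirichlet Laplacian on $(0,1)$ with $\psi=\sin\pi x+\sin2\pi x$.

They also hold, with $\theta<\frac14$, for the Gaussian on the unit square used in \cite[Section~5]{BMM26}. There $h$ is a multiple of the square of $\int_\R(4\pi t)^{-1/2}e^{-x^2/4t}a(x)\dd x$, where $a$ is the autocorrelation of the odd periodic extension of the one-dimensional factor of $\psi$. Between consecutive integers, $a$ is an explicit entire function. Truncation at $|x|=O(\sqrt{ts})$ and integration of Taylor polynomials give $s$ digits in polynomial time.
\end{example}

\begin{definition}
An \emph{instance} consists of an even number $n$, a rational vector $\tau^d\in\PP$, a rational $\varepsilon\in(0,1]$, and a continuous piecewise polynomial $v:[0,T]\to\R$, given by the list of its rational breakpoints and all its rational coefficients. The desired state is
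\[
y_d(t):=y_{\tau^d}(t)+v(t)\,\varphi_1 .
\]
A point $\tau\in\PP$ is \emph{$\varepsilon$-stationary} if
\begin{equation}\label{eq:stat}
\nabla\JJ(\tau)\cdot(\tau'-\tau)\ge-\varepsilon\,|\tau'-\tau|\qquad\forall\,\tau'\in\PP .
\end{equation}
Problem \textsc{Stat} asks for a rational $\varepsilon$-stationary point. In problem \textsc{Desc}, a rational $\tau^0\in\PP$ is given in addition, and the point must also satisfy $\JJ(\tau)\le\JJ(\tau^0)+\varepsilon$.
\end{definition}

The continuous test problem in \cite[Section~5]{BMM26} corresponds to $v=0$ and $\alpha=0$. As $\JJ$ can be evaluated only approximately, we understand membership in a class as polynomial-time reducibility to a problem of that class.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:op}--\ref{ass:comp} hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\alpha>0$, then \textup{\textsc{Stat}} is CLS-complete.
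\item For every $\alpha\ge0$, \textup{\textsc{Desc}} is PLS-complete.
\end{enumerate}
Both problems remain hard on instances with $\|v\|_\infty\le C$, where $C$ depends only on the fixed data.
\end{theorem}

Our reductions start from two known results. By a \emph{smooth input} we mean a function $f\in C^1([0,1]^2)$ given by a program that evaluates it at rational points to any accuracy in polynomial time, together with a rational $L\ge1$ that bounds $\|f\|_{C^1}$ and the Lipschitz constant of $\nabla f$.

\begin{theorem}[{\cite[Theorem~4.1]{FGHS23}, \cite[Theorem~3.1]{HZ23}}]\label{thm:known}
The following hold, even if the stated properties of the input are promised.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Given a smooth input $f$ and $\varepsilon_0>0$, it is CLS-hard to find $x\in[0,1]^2$ such that $\partial_if(x)\le\varepsilon_0$ whenever $x_i>0$ and $\partial_if(x)\ge-\varepsilon_0$ whenever $x_i<1$.
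\item Given $B,L,\varepsilon_0>0$ and polynomial-time programs for a function $g:\R^2\to[-B,B]$ and its $L$-Lipschitz gradient, it is PLS-hard to find $x$ with $|\nabla g(x)|\le\varepsilon_0$.
\end{enumerate}
\end{theorem}

We use the following conventions. The constants $c,C>0$ and those hidden in $O(\cdot)$ depend only on the fixed data. ``Computable'' means computable in time polynomial in the length of the input of the construction at hand, including its rational accuracy parameter. Real numbers are computed to any prescribed polynomial number of digits. A quantity is \emph{moderate} if it is at most $2^p$ for a fixed polynomial $p$ in that length.

The letter $M$ denotes moderate bounds. They may change from line to line and may depend on parameters already fixed, but \emph{never on parameters still to be chosen}. Hence a requirement like $M\kappa\le\eta$ can be met by a computable power of two $\kappa$. Each proof makes a bounded number of such choices.

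Finally, we record the structure of $\JJ$. Put $u_d:=u_{\tau^d}$ and
\begin{equation}\label{eq:kw}
k(s,t):=\frac12\int_{|s-t|}^{2T-s-t}h(r)\dd r,\qquad
w(t):=-c_1\int_t^Te^{-\lambda_1(r-t)}v(r)\dd r .
\end{equation}
The variation of constants formula gives
\begin{equation}\label{eq:J}
\begin{aligned}
\JJ(\tau)-\JJ(\tau^d)={}&\frac12\int_0^T\!\!\int_0^Tk(s,t)\,(u_\tau-u_d)(s)\,(u_\tau-u_d)(t)\dd s\dd t\\
&+\int_0^Tw\,(u_\tau-u_d)\dd t+\frac\alpha2|\tau-\tau^d|^2,
\end{aligned}
\end{equation}
where the double integral equals $\|y_\tau-y_{\tau^d}\|^2\ge0$. Since $u_\tau=\sum_i(-1)^i\chi_{[0,\tau_i)}$, we recover the gradient from \cite[Corollary~4.3]{BMM26} in the form
\begin{equation}\label{eq:grad}
\begin{gathered}
\partial_i\JJ(\tau)=(-1)^ip(\tau_i)+\alpha(\tau_i-\tau_i^d),\\
p(t):=w(t)+\int_0^Tk(t,s)(u_\tau-u_d)(s)\dd s
=w(t)+\sum_{j=1}^n(-1)^j\int_{\tau_j^d}^{\tau_j}k(t,s)\dd s .
\end{gathered}
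\end{equation}
The kernel $k$ is $h(0)$-Lipschitz in each variable and satisfies
\begin{equation}\label{eq:kbound}
0\le k(s,t)\le h(0)\,(T-\max\{s,t\}).
\end{equation}
In particular, $\nabla\JJ$ is Lipschitz continuous on $\PP$ with constant $C(n+\|v\|_\infty)$.

\section{Approximation by Scalar Recursions}\label{sec:chains}

\subsection{Computing with Planar Shears}

We call $q:\R\to\R$ \emph{tame} if it is a continuous piecewise polynomial with rational data that is constant on its two unbounded pieces. Its supremum norm and Lipschitz constant are then moderate. A \emph{gate} is a tame function that is piecewise quadratic and of class $C^1$.

A \emph{word} is a composition of invertible rational linear maps of $\R^2$ and shears $(a,b)\mapsto(a+q(b),b)$ with gates $q$. It is stored as the list of its factors. Words are $C^1$-diffeomorphisms with moderate Lipschitz constants. Inverses of words, rational translations, and shears in the other coordinate are words as well.

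\begin{definition}
A \emph{chain} consists of rational weights $d_1,\dots,d_m$ and a recursion $\xi_i=T_i(\xi_{i-2},\xi_{i-1})$, $i=3,\dots,m$. Each step $T_i$ is either a rational linear function or a \emph{monotone step} $T_i=\sigma_i(\xi_{i-2})$, where $\sigma_i$ or $\sigma_i^{-1}$ equals $\mathrm{id}+q$ for a gate $q$ with $|q'|\le\frac1{10}$. We write $\Xi(z)\in\R^m$ for the trajectory with $(\xi_1,\xi_2)=z$ and call $F(z):=d\cdot\Xi(z)$ the \emph{output}.
\end{definition}

Both $D\Xi$ and $\nabla F$ are moderately bounded on $\R^2$.

\begin{lemma}\label{lem:words}
Given words $\Psi^1,\dots,\Psi^r$ and a rational linear combination of their first components, a chain with this output is computable.
\end{lemma}

\begin{proof}
A step maps the last two entries $(a,b)$ to $(b,T_i(a,b))$. The linear steps generate the swap and all elementary linear maps. With swaps, a monotone step can be applied to either coordinate. For a gate $q$, choose $\kappa>0$ with $\kappa|q'|\le\frac1{10}$ and put $\sigma:=\mathrm{id}+\kappa q$. Then
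\[
(a,b)\mapsto(a-\tfrac b\kappa,b)\mapsto(a-\tfrac b\kappa,\sigma(b))\mapsto(a+q(b),\sigma(b))\mapsto(a+q(b),b)
\]
executes the shear by linear and monotone steps. Now execute $\Psi^1$, its inverse, $\Psi^2$, its inverse, and so on, and put the weights on the entries holding $\Psi^j_1$.
\end{proof}

\begin{lemma}\label{lem:lattice}
Given a Boolean circuit for a function $I:\{0,\dots,2^s-1\}^2\to\Z$, a word $\Phi$ is computable such that $\Phi_1=I$ on the domain of $I$, $\Phi(\Z^2)=\Z^2$, and
\begin{equation}\label{eq:transl}
\Phi(l+z)=\Phi(l)+z\qquad\forall\,l\in\Z^2,\ z\in[-\tfrac14,\tfrac14]^2 .
\end{equation}
In particular, $\Phi$ maps the complement of $U:=\Z^2+[-\frac14,\frac14]^2$ onto itself.
\end{lemma}

\begin{proof}
Let $q$ be a gate with $q=0$ on $(-\infty,-\frac34]$ and $q=1$ on $[-\frac14,\infty)$. For integers $d,r$, the shear $a\gets a+d\,q(b-r)$ permutes $\Z^2$, satisfies \eqref{eq:transl}, and acts on $\Z^2$ as $a\gets a+d\,[b\ge r]$. Here $[\cdot]$ denotes the truth value. We compose only such shears, their counterparts for $b$, and integer translations. Thus it suffices to compute $I$ on the lattice.

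Suppose that $|a|,|d|\le R$ with $R\in\mathbb N$ and $0\le b<2^B$. We implement the instruction $a\gets a+d\,\bit_j(b)$. With $R_i:=8^{B-i}R$, apply for $i=B-1,\dots,j+1$
\[
a\gets a+R_i\,[b\ge2^i],\qquad b\gets b-2^i\,[a\ge R_i/2].
\]
Then apply $a\gets a+d\,[b\ge2^j]$, followed by the inverses of the preceding shears in reverse order. Since $2R+\sum_{i'>i}R_{i'}<R_i/2$, the test $[a\ge R_i/2]$ returns the original $\bit_i(b)$ in both passes. So the higher bits of $b$ are moved to $a$ and back, and the net effect is as required.

Starting from the input $(a,b)$, apply $b\gets b+2^{s+i}[a\ge2^i]$ and $a\gets a-2^i\bit_{s+i}(b)$ for $i=s-1,\dots,0$. Now $a=0$, and $b$ contains all input bits. We may assume that the circuit consists of NAND operations. One with inputs at positions $i,j$ of $b$ and output at an unused position $r$ is evaluated by
\[
a\gets a+\bit_i(b)+\bit_j(b),\quad b\gets b+2^r-2^r[a\ge2],\quad a\gets a-\bit_i(b)-\bit_j(b).
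\]
Finally, add the output bits to $a$ with their two's complement weights. Polynomial $B$ and moderate $R$ suffice throughout. The last assertion holds because $\Phi$ is a bijection of $\R^2$ with $\Phi(U)=U$.
\end{proof}

\begin{lemma}\label{lem:cos}
Given a non-constant rational affine function $\ell$ on $\R^2$ and $R,\eta>0$, a word $\Psi$ with $\|\Psi_1-\cos\ell\|_{C^1([-R,R]^2)}\le\eta$ is computable.
\end{lemma}

\begin{proof}
Let $q$ be a gate with $q(a)=2a^2-1$ on $[-2,2]$. Start with an invertible affine map whose first component is $2^{-s}\ell$ and whose second is a coordinate. Then apply $s\ge2$ times the H\'enon map $(a,b)\mapsto(q(a)+\kappa b,a)$, which is a word for rational $\kappa>0$.

For $\kappa=0$ and $2^s\ge2\max|\ell|$, the first component of the result is the Chebyshev polynomial of degree $2^s$ at $2^{-s}\ell$, that is, $\cos(2^s\arcsin(2^{-s}\ell))$. Its $C^1$-distance to $\cos\ell$ is at most $M4^{-s}$. Fix $s$ so that this is below $\eta/2$. As long as the first components stay in $[-2,2]$, induction shows that the $i$-th iterate and its derivative differ from those for $\kappa=0$ by at most $MC^i\kappa$. It remains to choose $\kappa$ with $MC^s\kappa\le\min\{1,\eta/2\}$.
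\end{proof}

\subsection{Approximation of Values and Gradients}

\begin{theorem}\label{thm:chain}
Given a smooth input $f$ and $\eta\in(0,\frac14)$, a chain is computable whose output satisfies $\|F-f\|_{C^1([\eta,1-\eta]^2)}\le\eta$.
\end{theorem}

\begin{proof}
\emph{Step 1: A sum over shifted lattices.}
Let $\nu$ be a power of two, to be fixed below, and $\Gamma(z):=\nu e^{-\pi\nu|z|^2}$. Poisson summation gives
\begin{gather}
\Theta(z):=\sum_{l\in\Z^2}\Gamma(z-l)=\sum_{l\in\Z^2}e^{-\pi|l|^2/\nu}\cos(2\pi l\cdot z),\label{eq:theta}\\
\nu^{-2}\sum_{a\in\nu^{-1}\Z^2}\Gamma(z-a)=\sum_{l\in\Z^2}e^{-\pi\nu|l|^2}\cos(2\pi\nu\,l\cdot z).\label{eq:unity}
\end{gather}
Let $N$ be the least power of two above $CL\nu^2/\eta$, with $C$ large. For $j\in\{0,\dots,\nu-1\}^2$, the program for $f$ yields a circuit that computes integers $I_j(l)$ with
\[
\big|I_j(l)-N^2f\big((l+j/\nu)/N\big)\big|\le1,\qquad l\in\{0,\dots,N-1\}^2 .
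\]
Let $\Phi^j$ be the corresponding word from Lemma~\ref{lem:lattice}, and set
\[
\tilde F(x):=\nu^{-2}\sum_jg\big(\Phi^j(Nx-j/\nu)\big),\qquad g(z):=N^{-2}z_1\Theta(z).
\]
On $[-1,N]^2$, all $\Phi^j$ and $D\Phi^j$ are bounded by some $B\ge N$ whose logarithm is polynomial in the input length and $\log\nu$. We call a quantity \emph{negligible} if it is at most $B^Ce^{-\pi\nu/16}$. We fix $\nu$ of polynomial magnitude such that all negligible terms below add up to at most $\eta/4$.

\emph{Step 2: Error estimate.}
Let $x\in[\eta,1-\eta]^2$ and $z:=Nx$. If $z-j/\nu\notin U$, then $\Phi^j(z-j/\nu)\notin U$. Outside $U$, both $\Theta$ and $\nabla\Theta$ are negligible. Hence so are the $j$-th summand and its gradient.

The other indices $j$ correspond bijectively to the points $a=l+j/\nu\in\nu^{-1}\Z^2$ with $|z-a|_\infty\le\frac14$. These satisfy $a/N\in(0,1)^2$. By \eqref{eq:transl}, the summand equals
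\[
N^{-2}\big(I_j(l)+z_1-a_1\big)\,\Theta(z-a)
\]
on the square around $a$, where $\Theta$ can be replaced by $\Gamma$ at negligible cost.

Let $\ell$ be the first-order Taylor polynomial of $f$ at $x$. The factor in front of $\Theta$ differs from $\ell(a/N)$ by $O(LN^{-2})$, and its gradient with respect to $z$ has norm $N^{-2}$. Since $\|\Gamma\|_{C^1}\le C\nu^2$, replacing this factor by the constant $\ell(a/N)$ changes $\tilde F(x)$ and $\nabla\tilde F(x)$ by $O(L\nu^2/N)\le\eta/4$. The resulting sum extends to all $a\in\nu^{-1}\Z^2$ at negligible cost.

The function in \eqref{eq:unity} equals $1$ up to a negligible error in $C^2$, and $z\,\Gamma(z)=-\nabla\Gamma(z)/(2\pi\nu)$. Therefore the value and the gradient of $\nu^{-2}\sum_a\ell(a/N)\Gamma(N\cdot-a)$ at $x$ agree with those of $\ell$ up to negligible terms. This shows $\|\tilde F-f\|_{C^1([\eta,1-\eta]^2)}\le\eta/2$.

\emph{Step 3: Conversion into a chain.}
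By Lemma~\ref{lem:words}, it suffices to approximate $g$ in $C^1([-B,B]^2)$ within $\eta/(2BN)$ by a rational combination of first components of words. Polynomially many terms of the Fourier series \eqref{eq:theta} are enough for this. On $[-B,B]^2$, each function $z_1\cos(2\pi l\cdot z)$ has $C^1$-distance at most $M\kappa$ from
\[
\kappa^{-1}\big(\sin(2\pi l\cdot z+\kappa z_1)-\sin(2\pi l\cdot z)\big).
\]
Fix a small $\kappa$, write the sines as cosines, approximate their arguments by non-constant rational affine functions, round the coefficients, and apply Lemma~\ref{lem:cos}.
\end{proof}

\section{Penalization of the Recursion}\label{sec:penalty}

The next reductions have to preserve both stationarity and descent.

\begin{definition}
Let $E$ and $G$ be $C^1$-functions on Euclidean spaces, and let $\xi^0$ and $z^0$ be rational points. We say that $(E,\xi^0,\varepsilon)$ \emph{simulates} $(G,z^0,\eta)$ via a rational linear map $\Pi$ if every $\xi$ with $|\nabla E(\xi)|\le\varepsilon$ satisfies $|\nabla G(\Pi\xi)|\le\eta$ and
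\[
E(\xi)\le E(\xi^0)+\varepsilon\quad\Longrightarrow\quad G(\Pi\xi)\le G(z^0)+\eta .
\]
A \emph{band function} is a function
\begin{equation}\label{eq:band}
E(\xi)=\tfrac12\,\xi^\top Q\xi+\sum_{i=1}^m\int_0^{\xi_i}q_i(r)\dd r
\end{equation}
with tame $q_i$ and a rational, symmetric, positive definite, pentadiagonal matrix $Q$.
\end{definition}

As $Q$ is rational, $|Q^{-1}|$ is moderate.

\begin{lemma}\label{lem:penalty}
Let $F$ be the output of a chain, $S\subset\R^2$ a rational box, $\Lambda>0$ rational, and $G:=F+b$ with $b:=\frac\Lambda2\dist(\cdot,S)^2$. Given $z^0$ and $\eta>0$, a triple $(E,\xi^0,\varepsilon)$ with a band function $E$ is computable that simulates $(G,z^0,\eta)$ via $\Pi\xi=(\xi_1,\xi_2)$.
\end{lemma}

\begin{proof}
Let $r_i(\xi):=\xi_i-T_i(\xi_{i-2},\xi_{i-1})$. For linear and monotone steps, respectively, define
\[
P_i:=\tfrac12r_i^2\qquad\text{and}\qquad
P_i:=\int_{\sigma_i(\xi_{i-2})}^{\xi_i}\big(\sigma_i^{-1}(r)-\xi_{i-2}\big)\dd r,
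\]
and put $\mu_i:=\partial_iP_i$. For a monotone step we have
\begin{equation}\label{eq:young}
\mu_i=\sigma_i^{-1}(\xi_i)-\xi_{i-2},\qquad
-\partial_{i-2}P_i=r_i=\sigma_i(\xi_{i-2}+\mu_i)-\sigma_i(\xi_{i-2}).
\end{equation}
Since $\sigma_i'$ has a moderate Lipschitz constant, both types of steps satisfy
\begin{equation}\label{eq:pen}
|r_i|\le2|\mu_i|,\quad 0\le P_i\le2\mu_i^2,\quad|\nabla P_i|\le M|\mu_i|,\quad|\nabla P_i-\mu_i\nabla r_i|\le M\mu_i^2 .
\end{equation}
For $\kappa\in(0,\frac12)$, we set
\[
\hat E(\xi):=\sum_{i=3}^mP_i(\xi)+\kappa\big(d\cdot\xi+b(\xi_1,\xi_2)\big),
\]
so that $\hat E(\Xi(z))=\kappa G(z)$.

Suppose that $|\nabla\hat E(\xi)|\le2\kappa^2$, and let $z:=\Pi\xi$. For $i\ge3$ we have $\partial_i\hat E=\mu_i+\partial_iP_{i+1}+\partial_iP_{i+2}+\kappa d_i$, where terms with index above $m$ are omitted. Backward induction gives $|\mu_i|\le M\kappa$ for all $i$. Forward induction then gives $|\xi-\Xi(z)|\le M\kappa$. Differentiating $r_i\circ\Xi=0$ yields $D\Xi(z)^\top\nabla r_i(\Xi(z))=0$, and $\nabla r_i$ has a moderate Lipschitz constant. With \eqref{eq:pen}, we conclude
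\[
D\Xi(z)^\top\nabla\hat E(\xi)=\kappa\nabla G(z)+O(M\kappa^2),\qquad
\hat E(\xi)=\kappa G(z)+O(M\kappa^2).
\]
Hence $|\nabla G(z)|\le M\kappa$. If in addition $\hat E(\xi)\le\hat E(\Xi(z^0))+4\kappa^2$, then $G(z)\le G(z^0)+M\kappa$. We fix $\kappa$ with $M\kappa\le\eta$.

By \eqref{eq:young}, the penalty of a monotone step is $\frac12(\xi_i-\xi_{i-2})^2$ plus separable terms with derivatives $\sigma_i-\mathrm{id}$ and $\sigma_i^{-1}-\mathrm{id}$. Similarly, $b$ is $\frac\Lambda2(\xi_1^2+\xi_2^2)$ plus separable terms with tame derivatives. The quadratic part of $\hat E$ is therefore pentadiagonal. It is positive definite, being a positive combination of the squares of a triangular system of $m$ linear forms.

The only derivatives that need not be tame are the functions $\sigma^{-1}-\mathrm{id}$ with $\sigma=\mathrm{id}+q$. They are constant on their unbounded pieces, and their breakpoints and the values there are rational. On a bounded piece, $(\sigma^{-1})'=\ell^{-1/2}$, where $\ell=(\sigma'\circ\sigma^{-1})^2$ is rational affine with $|\ell-1|\le0.21$. We truncate the binomial series, integrate, and restore the end values by a linear correction. This gives tame approximations whose error decays geometrically in the degree.

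We thus obtain a band function $E$ with $\|E-\hat E-\text{const}\|_{C^1(\R^m)}\le\kappa^2$. Take $\varepsilon:=\kappa^2$ and a rational $\xi^0$ near $\Xi(z^0)$ with $\hat E(\xi^0)\le\hat E(\Xi(z^0))+\kappa^2$.
\end{proof}

\section{Pentadiagonal Matrices in the Parabolic Kernel}\label{sec:kernel}

For given times $t_a$, the couplings $k(t_a,t_b)$ are prescribed, while the desired state will let us add a diagonal matrix. This section shows that such a diagonal suffices to produce the matrix of any band function as an approximate Schur complement. For a function $g$ on $(0,1]$ and $s,s'\in(0,\frac12]$, we write
\[
\KK[g](s,s'):=\frac12\int_{|s-s'|}^{s+s'}g(r)\dd r .
\]
For a small $\delta>0$ and $H(s):=h(\delta s)/h(\delta)$, it follows from \eqref{eq:kw} that
\begin{equation}\label{eq:scale}
k(T-\delta s,T-\delta s')=\delta\,h(\delta)\,\KK[H](s,s').
\end{equation}
The derivatives and integrals of $h$ used below are computable by Lemma~\ref{lem:eval}.

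\subsection{Choice of the Time Scale}

We compare $H$ with the solution $H_0$ of
\[
H_0''=\kappa^2H_0,\quad H_0(1)=1,\quad H_0'(1)=H'(1),\qquad\text{where }\kappa:=H''(1)^{1/2},
\]
and measure the difference in terms of $\omega:=H^{(4)}(1)$. Given $c_0>0$, let $\GG$ be the set of smooth functions $g$ on $(0,1]$ with
\begin{equation}\label{eq:class}
c_0\le g(s)\le32\,s^{-4},\qquad(-1)^jg^{(j)}\ge0\quad\forall\,j\ge1 .
\end{equation}

\begin{lemma}\label{lem:scale}
There is a constant $c_0>0$ with the following property. Given a sufficiently small power of two $\delta_0$, a power of two $\delta\in[c\,\delta_0^{4/\theta},\delta_0]$ is computable such that
\[
c\,\delta^4\le\omega\le C\delta^{2\theta},\qquad\kappa\le\omega^{1/4},\qquad g:=(H^{(4)}-\kappa^4)/\omega\in\GG .
\]
Moreover, uniformly on $[0,1]$, we have $H_0=1+O(\omega^{1/4})$ and
\begin{equation}\label{eq:expand}
H=H_0+H_1+\omega R+O(\omega^{5/4}),\qquad R(s):=\frac16\int_s^1(r-s)^3g(r)\dd r,
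\end{equation}
where $H_1=O(\omega^{3/4})$ is a cubic polynomial and $0\le R\le C$.
\end{lemma}

\begin{proof}
Since $\psi\in D(A^\theta)$, we have $c\le h^{(4)}(r)\le Cr^{2\theta-4}$ for small $r$, which gives the bounds on $\omega$. It also shows that $r^{4-\theta}h^{(4)}(r)$ lies between $cr^4$ and $Cr^\theta$. Its maximum over all powers of two $r\le\delta_0$ is therefore attained above $c\,\delta_0^{4/\theta}$. Choose $\delta$ in this range such that at least half the maximum is attained. As $h^{(4)}$ is decreasing, this yields
\[
H^{(4)}(s)\le32\,\omega\,s^{\theta-4}\qquad\forall\,s\in(0,1].
\]
The upper bounds on $g$ and $R$ follow. The derivatives of $g$ alternate in sign because those of $h$ do.

Next, $g\ge g(1)=1-h''(\delta)^2/(h(\delta)h^{(4)}(\delta))$. If $\psi\in D(A^2)$, the quotient tends to $(\psi,A^2\psi)^2/(\|\psi\|^2\|A^2\psi\|^2)$ as $\delta\to0$. This is less than one, since $\psi$ is not an eigenvector of $A$, and hence not of $A^2$. If $\psi\notin D(A^2)$, then $h^{(4)}(\delta)\to\infty$, and for every $\Lambda>0$
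\[
h''(\delta)\le\Lambda^2\|\psi\|^2+\Big(\sum_{\lambda_j>\Lambda}c_j^2\Big)^{1/2}h^{(4)}(\delta)^{1/2}.
\]
So the quotient tends to zero. In both cases, $g\ge c_0>0$ for all small $\delta$.

The numbers $p_j:=(-1)^jH^{(j)}(1)$ are the moments of a probability measure on $(0,\infty)$. Thus $p_j\le\omega^{j/4}$ for $j\le4$, which gives the bounds on $\kappa$ and $H_0-1$. The function $H-H_0$ vanishes at $1$ together with two derivatives. Its third derivative there is $p_1p_2-p_3=O(\omega^{3/4})$, and
\[
(H-H_0)^{(4)}=\omega g-\kappa^4(H_0-1)=\omega g+O(\omega^{5/4}).
\]
Now \eqref{eq:expand} is Taylor's formula at $1$.
\end{proof}

\subsection{Elimination of the Leading Part}

Let $N$ be polynomially bounded and $n:=2N+2$. We use the points
\[
s_{2a-1}:=2^{-a},\qquad s_{2a}:=\tfrac34\,2^{-a},\qquad a=1,\dots,N+1 .
\]
For $a\le N$, let $e_a$ be the symmetric hat function with integral one supported on $I_a:=[2^{-a-1},2^{-a}]$. It has the \emph{midpoint} $s_{2a}$ and the half-width $\ell_a:=2^{-a-2}$. All other points are called \emph{knots}. Kernels are identified with their $n\times n$ matrices at these points.

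To $x\in\R^n$ we assign $\zeta\in\R^N$ by $\zeta_a:=-\ell_a^2x_{2a}/2$. The \emph{reduction} of a symmetric matrix with positive definite knot block is the matrix of the quadratic form in $\zeta$ obtained by minimizing over the knot entries of $x$.

\begin{lemma}\label{lem:reduce}
In the situation of Lemma~\ref{lem:scale}, a symmetric matrix $B\in\R^{N\times N}$ with $|B|\le M$ is computable such that
\begin{equation}\label{eq:B}
B_{ab}=\iint e_a(s)\,e_b(s')\,\KK[g](s,s')\dd s\dd s'\qquad\text{for }b\ge a+2,
\end{equation}
and the following holds. Let $Z$ be symmetric and tridiagonal with $|Z|\le M_0$ for a moderate $M_0$, and let $\delta_0\le1/M$. Then a diagonal matrix $\hat D$ with $|\hat D|\le M$ is computable such that the knot block of $\KK[H]+\hat D$ has eigenvalues at least $1/M$, and the reduction of $\KK[H]+\hat D$ equals
\[
\omega\big(B+Z+O(M\omega^{1/4})\big).
\]
The bound on $B$ depends only on $N$, and the other bounds only on $N$ and $M_0$.
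\end{lemma}

\begin{proof}
The distribution $e_a''$ has the mass $-2\ell_a^{-2}$ at the midpoint of $I_a$ and the mass $\ell_a^{-2}$ at each end point. Let $V_0\in\R^{n\times N}$ have these masses as its columns. Let $V$ arise from $V_0$ by dividing the end point masses of column $a$ by $\cosh(\kappa\ell_a)$. Then $|V-V_0|\le M\omega^{1/2}$, and each column of $V$ annihilates $\cosh\kappa s$ and $\sinh\kappa s$.

The kernel $K_0:=\KK[H_0]$ is
\[
K_0(s,s')=H_0(\max\{s,s'\})\,\sinh(\kappa\min\{s,s'\})/\kappa .
\]
On either side of $s'$, it is a combination of $\cosh\kappa s$ and $\sinh\kappa s$. Hence column $a$ of $K_0V$ vanishes except at the midpoint $s_{2a}$. In particular, $V^\top K_0V$ is diagonal.

By Lemma~\ref{lem:scale}, $K_1:=\KK[H]-K_0$ has norm at most $M\omega^{3/4}$, and $K_0$ differs by at most $M\omega^{1/4}$ from the matrix $(\min\{s_a,s_b\})$. The quadratic form of the latter is $\sum_a(s_a-s_{a+1})(x_1+\dots+x_a)^2\ge|x|^2/M$, where $s_{n+1}:=0$.

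Let $D_1$ be a moderate diagonal matrix supported on the knots. Every $x$ has the form $V\zeta+y$ with $y$ supported on the knots, and
\[
\begin{aligned}
x^\top(\KK[H]+\omega D_1)x={}&\zeta^\top V^\top(K_0+K_1+\omega D_1)V\zeta+2y^\top(K_1+\omega D_1)V\zeta\\
&+y^\top(\KK[H]+\omega D_1)y .
\end{aligned}
\]
For $\delta_0\le1/M$, the last term is at least $|y|^2/M$. Minimizing over $y$ thus contributes $O(M\omega^{3/2})|\zeta|^2$, and the reduction equals
\begin{equation}\label{eq:red}
V^\top K_0V+V_0^\top K_1V_0+\omega V_0^\top D_1V_0+O(M\omega^{5/4}).
\end{equation}

For $a<b$, we have $s\ge s'$ on $I_a\times I_b$, and there $\KK[H_1]=s'H_1(s)+s'^3H_1''(s)/6$. Each summand is affine in one variable, so $V_0^\top\KK[H_1]V_0$ is diagonal. By \eqref{eq:expand}, the off-diagonal entries of $V_0^\top K_1V_0$ agree up to $M\omega^{5/4}$ with those of $\omega B$, where
\[
B:=V_0^\top\KK[R]\,V_0 .
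\]
As $R$ is bounded, $|B|\le M$. For $s>s'$ we have $\partial_s^2\partial_{s'}^2\KK[R]=\KK[R^{(4)}]=\KK[g]$, so integration by parts gives \eqref{eq:B}.

The matrix $V_0^\top D_1V_0$ is tridiagonal. Its $(a,a+1)$-entry is $\ell_a^{-2}\ell_{a+1}^{-2}$ times the entry of $D_1$ at the common knot of $I_a$ and $I_{a+1}$. We choose $D_1$ so that this equals $Z_{a,a+1}$. Diagonal entries at the midpoints change only the diagonal of the reduction, and they can change it arbitrarily. We choose them so that the diagonal of the explicit part of \eqref{eq:red} becomes that of $\omega(B+Z)$. Together with $\omega D_1$, they form $\hat D$.
\end{proof}

\subsection{Generating a Second Off-Diagonal}

The tridiagonal part is now at our disposal. The next lemma turns the long-range part $B$ into one further off-diagonal. It is essential that its bounds are uniform in $g$, because $g$ depends on $\delta$, which is chosen last.

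\begin{lemma}\label{lem:weights}
Given a rational symmetric pentadiagonal $Q\in\R^{m\times m}$ and $\eta\in(0,1)$, a polynomially bounded integer $\beta$ and a moderate $M$ are computable such that the following holds with $N:=m\beta$. For every $g\in\GG$, there are weights $|w_a|\le M$ such that the functions $\mu_i:=\sum_{a=(i-1)\beta+1}^{i\beta}w_ae_a$ satisfy
\[
\Big|\iint\mu_i(s)\,\mu_j(s')\,\KK[g](s,s')\dd s\dd s'-Q_{ij}\Big|\le\eta\qquad\text{for }j\ge i+2 .
\]
The weights are computable from the integrals $\int g\,e_a$.
\end{lemma}

\begin{proof}
Fix $J:=8m$ and a moderate $\Lambda\ge\max\{1,2|Q|/\eta\}$. Let $\beta>J$ and $\gamma:=2^{-\beta}$. Until the last step, $M$ does not depend on $\beta$.

\emph{Step 1: Moment conditions.}
We construct $\mu_i$ such that
\begin{equation}\label{eq:moments}
\int s\,\mu_i=\Lambda^{-i},\qquad\int s^{2p+1}\mu_i=0\quad(1\le p<J),\qquad\int g\,\mu_i=\Lambda^{i+2}Q_{i,i+2},
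\end{equation}
where $Q_{i,i+2}:=0$ if $i+2>m$. Only the indices $a_0+l$ with $a_0:=(i-1)\beta+1$ and $0\le l\le J$ receive nonzero weights. Let $e_0$ be the hat function on $[\frac12,1]$ with integral one. Put $\varrho:=2^{-a_0}\ge\gamma^m$, $x_l:=4^{-l}$, and $z_l:=2^{-l}w_{a_0+l}$. By scaling,
\begin{gather*}
\int s^{2p+1}\mu_i=\varrho^{2p+1}\Big(\int r^{2p+1}e_0\Big)\sum_lz_lx_l^p,\qquad
\int g\,\mu_i=\sum_lz_l\,\tilde g(x_l),\\
\text{where}\quad\tilde g(x):=x^{-1/2}\int g(\varrho r\sqrt x)\,e_0(r)\dd r .
\end{gather*}
Let $z'_l$ be the value at $0$ of the $l$-th Lagrange polynomial for the nodes $x_0,\dots,x_J$, and let $z''_l:=\prod_{l'\ne l}(x_l-x_{l'})^{-1}$. Both are bounded by $2^{CJ^2}$. The vector $z'$ has the moments $\sum_lz_l'x_l^p=1$ for $p=0$ and $0$ for $1\le p<J$, while $z''$ annihilates all powers $p<J$. Hence $z=\frac4{3\varrho}\Lambda^{-i}z'+tz''$ satisfies the first two conditions in \eqref{eq:moments} for every $t\in\R$.

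The coefficient of $t$ in the last condition is the divided difference $\sum_lz_l''\tilde g(x_l)=\tilde g^{(J)}(x)/J!$ for some $x\in(0,1]$. By \eqref{eq:class} and Fa\`a di Bruno's formula, the derivatives of $x\mapsto g(\varrho r\sqrt x)$ alternate in sign. So all terms in Leibniz' formula for $\tilde g^{(J)}$ have the same sign. Keeping only the one in which $x^{-1/2}$ is differentiated $J$ times, we get
\[
|\tilde g^{(J)}(x)|\ge c_0\prod_{l=1}^J(l-\tfrac12)\ge c_0\,2^{-J}J! .
\]
We can therefore solve for $t$. Since $\tilde g(x_l)\le C2^{5J}\varrho^{-4}$, the weights satisfy $\sum_a|w_a|\le M\gamma^{-5m}$.

\emph{Step 2: Interaction of distant blocks.}
Let $j\ge i+2$. On the support of $\mu_i(s)\mu_j(s')$ we have $s'\le\gamma s$ and $s\ge\gamma^m/2$. Taylor expansion of $g$ at $s$ gives
\[
\Big|\KK[g](s,s')-\sum_{p=0}^{J-1}\frac{g^{(2p)}(s)\,s'^{2p+1}}{(2p+1)!}\Big|
\le\frac{g^{(2J)}(s/2)}{(2J)!}\,s'^{2J}
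\le(4\gamma)^{2J}g(s/4)\le M\gamma^{2J-4m}.
\]
For the second inequality, expand $g(s/4)$ at $s/2$ and note that all terms, including the remainder, are nonnegative. With \eqref{eq:moments}, we obtain
\[
\iint\mu_i(s)\,\mu_j(s')\,\KK[g](s,s')\dd s\dd s'=\Lambda^{i+2-j}Q_{i,i+2}+O(M\gamma^{2J-14m}).
\]
The main term equals $Q_{ij}$ for $j=i+2$. For larger $j$, it has modulus at most $\eta/2$, while $Q_{ij}=0$. As $2J-14m\ge1$, it remains to choose $\beta$ with $M\gamma\le\eta/2$.
\end{proof}

\begin{theorem}\label{thm:embed}
Let $Q\in\R^{m\times m}$ be rational, symmetric, positive definite, and pentadiagonal, and let $\eta>0$. Then an even number $n$, rational times $0<t_1<\dots<t_n<T$, a rational diagonal matrix $D$, and a rational matrix $\Pi\in\R^{m\times n}$ are computable such that, with $K:=(k(t_a,t_b))_{a,b}$,
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\Pi$ has one nonzero entry in each row and at most one in each column,
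\item $n(T-t_1)$, $|D|$, and $|\Pi|$ are at most $\eta$,
\item $K+D$ is positive definite and $|(K+D)^{-1}|$ is moderate,
\item $\min\{x^\top(K+D)x:\Pi x=\xi\}=\xi^\top\tilde Q\xi$ for all $\xi$, where $|\tilde Q-Q|\le\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $\eta$ is below $1$ and below half the smallest eigenvalue of $Q$. Take $\beta$ from Lemma~\ref{lem:weights} for the accuracy $\eta/(8m)$. This fixes $N$ and $n$ and divides $\{1,\dots,N\}$ into $m$ blocks of length $\beta$. For a value of $\delta_0$ still to be chosen, let $\delta$, $g$, $B$, and the weights be given by the three preceding lemmas.

As $B$ is moderate, we can perturb the weights to rational numbers with $1/M\le|w_a|\le M$ while keeping the accuracy $\eta/(4m)$. Let $W\in\R^{N\times m}$ contain the weights of block $i$ in column $i$. By \eqref{eq:B}, $W^\top BW$ agrees with $Q$ up to $\eta/(4m)$ in all entries with $|i-j|\ge2$. We correct the other entries by a moderate tridiagonal matrix $Z_0$, using one diagonal entry per block and the entries that join adjacent blocks. Then
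\[
|W^\top(B+Z_0)W-Q|\le\eta/4 .
\]

Let $Z_1$ be the tridiagonal matrix of the form $\sum(\zeta_a/w_a-\zeta_{a+1}/w_{a+1})^2$, where the sum runs over all $a$ such that $a$ and $a+1$ lie in one block. Write $\zeta=W\hat\xi+\zeta'$, where $\zeta'$ vanishes at the first index of each block. Then $Z_1W=0$ and $\zeta'^\top Z_1\zeta'\ge|\zeta'|^2/M$.

Put $Z:=Z_0+\Lambda Z_1$, and let $S$ be any symmetric matrix with $|S|\le1$. For $\Lambda\ge M$, the $\zeta'$-block of $B+Z+S$ has eigenvalues at least $\Lambda/M$, while the mixed block has norm at most $M$. Minimizing $\zeta^\top(B+Z+S)\zeta$ over $\zeta'$ hence gives $\hat\xi^\top\tilde Q\hat\xi$ with
\[
|\tilde Q-Q|\le\eta/4+M/\Lambda+M|S| .
\]
None of these bounds depends on $\delta$. We first fix $\Lambda$ with $M/\Lambda\le\eta/8$, which gives a bound $M_0$ for $Z$. We then fix $\delta_0$ so small that Lemma~\ref{lem:reduce} applies and that its error term $S=O(M\omega^{1/4})$ satisfies $M|S|\le\eta/8$. Now set
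\[
t_a:=T-\delta s_a,\qquad D:=\delta h(\delta)\hat D,\qquad\Pi x:=(\delta h(\delta)\omega)^{1/2}\,\hat\xi .
\]

If $a$ is the first index of block $i$, then $\hat\xi_i=-\ell_a^2x_{2a}/(2w_a)$, which shows (i). The quantities in (ii) are at most $M\delta_0^{1/2}$, and we include $M\delta_0^{1/2}\le\eta/2$ in the choice of $\delta_0$. By \eqref{eq:scale}, (iv) holds with $\eta/2$. In the two eliminations, the knot block, the $\zeta'$-block, and $\tilde Q$ are positive definite with moderate inverses. All other entries and the changes of coordinates are moderate, and so are $1/\delta$ and $1/\omega$. This proves (iii).

Finally, $\tilde Q=(\Pi(K+D)^{-1}\Pi^\top)^{-1}$ has a moderate local Lipschitz constant as a function of $D$ and $\Pi$. Rounding their nonzero entries to polynomially many digits therefore preserves all assertions.
\end{proof}

\section{Construction of the Desired State}\label{sec:target}

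We put $\bar\alpha:=\alpha$ if $\alpha>0$ and $\bar\alpha:=1$ if $\alpha=0$.

\begin{lemma}\label{lem:model}
Given a band function $E$, a rational point $\xi^0$, and $\eta>0$, a triple $(\EE,x^0,\varepsilon')$ simulating $(E,\xi^0,\eta)$ is computable such that
\[
\EE(x)=\tfrac12x^\top(K+D)x+\sum_{a=1}^n\int_0^{x_a}\tilde q_a(r)\dd r .
\]
Here $K$ and $D$ are as in Theorem~\ref{thm:embed}, the $\tilde q_a$ are tame with $|\tilde q_a|,|\tilde q_a'|\le1$, and
\begin{equation}\label{eq:small}
|D|\le\bar\alpha,\qquad4\,n\,h(0)\,(T-t_1)\le\bar\alpha .
\end{equation}
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:embed} with an accuracy $\eta'$, and let $\tilde E$ be the function \eqref{eq:band} with $\tilde Q$ in place of $Q$. Writing $q(\xi):=(q_i(\xi_i))_i$, define $\tilde q(x):=\Pi^\top q(\Pi x)$. For small $\eta'$, the stated bounds hold.

Since $q$ is bounded, $\xi^0$ and all points with $|\nabla\tilde E|\le1$ lie in a ball whose moderate radius does not depend on small $\eta'$. We fix $\eta'$ so that also $\|\tilde E-E\|_{C^1}\le\eta/4$ on this ball.

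The minimizer in Theorem~\ref{thm:embed}(iv) is $Y\xi$ with the moderate matrix $Y:=(K+D)^{-1}\Pi^\top\tilde Q$, and $\Pi Y=I$. It follows that
\[
Y^\top\nabla\EE(x)=\nabla\tilde E(\Pi x),\qquad\EE(x)\ge\tilde E(\Pi x),\qquad\EE(Y\xi^0)=\tilde E(\xi^0).
\]
Choose $\varepsilon'$ with $(2+|Y|)\varepsilon'\le\min\{1,\eta/2\}$, and a rational $x^0$ near $Y\xi^0$ with $\EE(x^0)\le\EE(Y\xi^0)+\varepsilon'$. These relations then give the simulation via $\Pi$.
\end{proof}

It remains to place a small copy of $\EE$ near $\tau^d$ and to exclude all solutions elsewhere in $\PP$, including those with coinciding switching points.

\begin{theorem}\label{thm:target}
Given a band function $E$, a rational point $\xi^0$, and $\eta>0$, an instance $(n,\tau^d,v,\varepsilon)$ with $\|v\|_\infty\le C$, a rational point $\tau^0\in\PP$, and a rational affine map $\pi$ are computable such that every $\varepsilon$-stationary $\tau\in\PP$ has the following properties.
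\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\alpha>0$, then $|\nabla E(\pi\tau)|\le\eta$.
\item If $\JJ(\tau)\le\JJ(\tau^0)+\varepsilon$, then $|\nabla E(\pi\tau)|\le\eta$ and $E(\pi\tau)\le E(\xi^0)+\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $(\EE,x^0,\varepsilon')$ be given by Lemma~\ref{lem:model}. A small length $\rho>0$ will be chosen last.

\emph{Step 1: Modification at infinity.}
By Theorem~\ref{thm:embed}(iii), there is a moderate integer $R\ge|x^0|$ such that $x\cdot\nabla\EE(x)\ge2|x|$ for $|x|\ge R$. Let $\langle\cdot\rangle$ denote the projection onto $[-R,R]$, and set
\[
\EE_R(x):=\EE(x)+\tfrac12\sum_a(\bar\alpha-D_{aa})\,(x_a-\langle x_a\rangle)^2 .
\]
By \eqref{eq:small}, $x\cdot\nabla\EE_R(x)\ge x\cdot\nabla\EE(x)$. So every $x$ with $|\nabla\EE_R(x)|\le1$ lies in the open ball of radius $R$, where $\EE_R=\EE$. We have
\begin{equation}\label{eq:ga}
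\begin{gathered}
\partial_a\EE_R(x)=(Kx)_a+\alpha x_a+g_a(x_a),\\
g_a(r):=\tilde q_a(r)+(D_{aa}-\bar\alpha)\langle r\rangle+(\bar\alpha-\alpha)r .
\end{gathered}
\end{equation}
The functions $g_a$ are $C$-Lipschitz. They satisfy $|g_a|\le M$ if $\alpha>0$, and $|g_a(r)-r|\le M$ if $\alpha=0$.

\emph{Step 2: The instance.}
Let $\tau^d:=(t_1,\dots,t_n)$, and let $\ell$ be a third of the smallest distance between two of the points $0,t_1,\dots,t_n,T$. Define
\[
\hat w\big(t_a+(-1)^a\rho r\big):=\rho\,g_a(r)\qquad\text{for }|\rho r|\le\ell .
\]
Extend $\hat w$ continuously so that it is constant on $[0,t_1-\ell]$, affine on the other remaining intervals, and zero at $T$. For $M\rho\le\ell$, we have $|\hat w|\le2\ell$ and $|\hat w'|\le C$.

The piecewise polynomial $\hat v:=(\hat w'-\lambda_1\hat w)/c_1$ is bounded by $C$ and produces $w=\hat w$ in \eqref{eq:kw}. We round $\lambda_1$ and $c_1$ in this formula and bridge the jumps linearly on short intervals. This yields an admissible $v$ with $\|v\|_\infty\le C$ and $\|w-\hat w\|_\infty\le\rho^3$. Finally, we set
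\[
\tau(x)_a:=t_a+(-1)^a\rho\,x_a,\qquad\tau^0:=\tau(x^0),\qquad\varepsilon:=\rho^3,\qquad\pi(\tau(x)):=\Pi x .
\]

\emph{Step 3: Behavior near $\tau^d$.}
Let $|x|\le M$ and $M\rho\le\ell$. Then $\tau(x)$ is an interior point of $\PP$. From \eqref{eq:grad}, \eqref{eq:ga}, and the Lipschitz continuity of $k$, we obtain
\begin{equation}\label{eq:local}
\begin{aligned}
(-1)^a\partial_a\JJ(\tau(x))&=\rho\,\partial_a\EE_R(x)+O(M\rho^2),\\
\JJ(\tau(x))-\JJ(\tau^d)&=\rho^2\EE_R(x)+O(M\rho^3),
\end{aligned}
\end{equation}
where the second line follows from the first by integration. If $\tau(x)$ is $\varepsilon$-stationary, then $|\nabla\JJ(\tau(x))|\le\varepsilon$, and hence $|\nabla\EE_R(x)|\le M\rho$. If moreover $\JJ(\tau(x))\le\JJ(\tau^0)+\varepsilon$, then $\EE_R(x)\le\EE_R(x^0)+M\rho$.

For $M\rho\le\min\{1,\varepsilon'\}$, Step~1 and Lemma~\ref{lem:model} give the conclusions of (i) and (ii). It thus remains to show that their hypotheses imply $|\tau-\tau^d|\le M\rho$.

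\emph{Step 4: Localization for $\alpha>0$.}
Here $\|w\|_\infty\le M\rho$. Let $\tau$ be $\varepsilon$-stationary and $\vartheta:=T-t_1$. Suppose that $\tau_1<T-2\vartheta$, and let $j$ be the number of switching points equal to $\tau_1$. Moving these $j$ points jointly to the right is a feasible direction of length $\sqrt j$. Since $k\ge0$ and $u_d$ is supported in $[T-\vartheta,T]$, \eqref{eq:kbound} and \eqref{eq:small} give
\[
p(\tau_1)\ge-M\rho-h(0)\vartheta^2\ge-M\rho-\alpha\vartheta/4 .
\]
The sum $\sum_{i\le j}(-1)^ip(\tau_1)$ equals $0$ or $-p(\tau_1)$. By \eqref{eq:grad}, the directional derivative is therefore at most $M\rho+\alpha\vartheta/4-\alpha\vartheta j$. For small $\rho$ this is less than $-\varepsilon\sqrt j$, contradicting \eqref{eq:stat}.

Hence all $\tau_i\ge T-2\vartheta$, and \eqref{eq:kbound} yields $|p(\tau_i)|\le M\rho+2\vartheta h(0)\sum_j|\tau_j-t_j|$. Testing \eqref{eq:stat} with $\tau'=\tau^d$ gives
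\[
\alpha|\tau-\tau^d|^2\le(\varepsilon+M\rho)\,|\tau-\tau^d|+2n\vartheta h(0)\,|\tau-\tau^d|^2 .
\]
By \eqref{eq:small}, this implies $|\tau-\tau^d|\le M\rho$.

\emph{Step 5: Localization for $\alpha=0$.}
Let $\JJ(\tau)\le\JJ(\tau^0)+\varepsilon$, and put $\phi:=(1-2u_d)\hat w$. By construction, $\phi(t)\ge|t-t_a|-M\rho$ for $|t-t_a|\le\ell$, and $\phi\ge0$ outside these intervals. So the negative part of $\phi$ has integral at most $M\rho^2$. From \eqref{eq:J}, and from \eqref{eq:local} at $x^0$, we get
\[
\int_{\{u_\tau\ne u_d\}}\phi\dd t\le\JJ(\tau)-\JJ(\tau^d)+T\rho^3\le M\rho^2 .
\]
If $(t_a-r,t_a+r)$ with $r\le\ell$ contains no switching point of $\tau$, then $u_\tau\ne u_d$ on one half of this interval. Thus $r^2/2-M\rho r\le M\rho^2$, that is, $r\le M\rho$. For small $\rho$, each of the $n$ disjoint intervals $[t_a-M\rho,t_a+M\rho]$ therefore contains a switching point. As there are only $n$ of them and they are ordered, $|\tau_a-t_a|\le M\rho$ for all $a$.
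\end{proof}

\section{Proof of the Main Result}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Membership is shown in Lemma~\ref{lem:member}. For hardness, let $f$ be a smooth input and $\eta\le\frac1{10}$. Take $F$ from Theorem~\ref{thm:chain} and put
\[
S:=[2\eta,1-2\eta]^2,\qquad b:=\tfrac\Lambda2\dist(\cdot,S)^2,\qquad G:=F+b,\qquad z^0:=(\tfrac12,\tfrac12),
\]
with a moderate $\Lambda$ such that $\Lambda\eta\ge1+\sup|\nabla F|$. Every $z$ with $|\nabla G(z)|\le\eta$ then lies in $[\eta,1-\eta]^2$, so that
\begin{equation}\label{eq:final}
|\nabla f(z)+\nabla b(z)|\le2\eta .
\end{equation}
Apply Lemma~\ref{lem:penalty}, and then Theorem~\ref{thm:target} with the tolerance returned by that lemma. For $\alpha>0$, every solution of the resulting instance of \textsc{Stat} yields such a point $z$. For $\alpha\ge0$, every solution of \textsc{Desc} yields one that also satisfies $G(z)\le G(z^0)+\eta$.

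(i) Let $z'$ be the projection of $z$ onto $S$, and $x_i:=(z_i'-2\eta)/(1-4\eta)$. Then $x\in[0,1]^2$ and $|x-z|\le C\eta$. If $x_i>0$, then $\partial_ib(z)\ge0$, so \eqref{eq:final} gives $\partial_if(x)\le CL\eta$. In the same way, $x_i<1$ implies $\partial_if(x)\ge-CL\eta$. For $\eta\le\varepsilon_0/(CL)$, the point $x$ solves the problem in Theorem~\ref{thm:known}(i).

(ii) Let $g,B,\varepsilon_0$ be as in Theorem~\ref{thm:known}(ii). Take $\eta:=\frac1{10}$, $B':=16(2B+1)$, $R:=B'/\varepsilon_0$, and
\[
f(x):=g\big(R(x-z^0)\big)+B'|x-z^0|^2 .
\]
This is a smooth input, since $|\nabla g|\le2\sqrt{BL}$. As $b\ge0=b(z^0)$, we have $f(z)\le f(z^0)+3\eta$. Hence $B'|z-z^0|^2\le2B+1$, that is, $|z-z^0|\le\frac14$. Therefore $\nabla b(z)=0$, and \eqref{eq:final} gives
\[
R\,\big|\nabla g\big(R(z-z^0)\big)\big|\le2\eta+B'/2\le B' .
\]
So $R(z-z^0)$ solves the problem in Theorem~\ref{thm:known}(ii).
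\end{proof}

\begin{remark}
On the hard instances, $\nabla\JJ$ has Lipschitz constant $O(n)$ and $\JJ=O(n)$ on $\PP$. By \eqref{eq:descent} below, $O(n^2\varepsilon^{-2})$ proximal gradient steps solve both problems. An accuracy that is only inverse polynomial thus cannot lead to hardness. Theorem~\ref{thm:main} shows that $\varepsilon^{-2}$ cannot be replaced by a polynomial in $\log(1/\varepsilon)$ and the input size, for any algorithm, unless CLS or PLS, respectively, is solvable in polynomial time. For $\alpha>0$ it also shows that \textsc{Desc} does not reduce to \textsc{Stat} unless $\mathrm{PLS}=\mathrm{CLS}$.
\end{remark}

\begin{remark}
The theorem is a worst-case statement with $n$ part of the input, and the switching points of the hard instances cluster near the final time. It does not determine the best power of $1/\varepsilon$. It also leaves open the case that $\psi$ is an eigenvector. There $H=H_0$, so the long-range term used in Lemma~\ref{lem:weights} is absent.
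\end{remark}

\appendix

\section{Evaluation of the objective and membership in CLS and PLS}

\begin{lemma}\label{lem:eval}
The derivatives of $h$ up to order four at rational points of $(0,2T]$ and its iterated integrals of any fixed order on $[0,2T]$ are computable. So are $\JJ$ and $\nabla\JJ$ at rational points of $\PP$.
\end{lemma}

\begin{proof}
The function $h$ is holomorphic and bounded by $h(0)$ in the right half-plane. On every interval $[t/2,t]$, rescaled to unit length, its Chebyshev interpolants and their derivatives therefore converge geometrically, uniformly in $t$. The interpolants are computable by Assumption~\ref{ass:comp}. For $s$ digits of an integral, cover $[c2^{-s},2T]$ by $O(s)$ such intervals. By \eqref{eq:J} and \eqref{eq:grad}, $\JJ$ and $\nabla\JJ$ are explicit combinations of such integrals and of integrals of polynomials times exponentials.
\end{proof}

\begin{lemma}\label{lem:member}
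\textup{\textsc{Desc}} belongs to PLS, and \textup{\textsc{Stat}} belongs to CLS.
\end{lemma}

\begin{proof}
Let $L\ge1$ be a moderate Lipschitz constant of $\nabla\JJ$ on $\PP$. For rational $\tau\in\PP$, compute a rational $d$ with $|d-\nabla\JJ(\tau)|\le\varepsilon/16$. Let $\tau^+$ be the projection of $\tau-d/L$ onto $\PP$, which is exactly computable by isotonic regression, and let $r:=|\tau^+-\tau|$. The variational inequality of the projection shows that $\tau^+$ is $(\varepsilon/16+2Lr)$-stationary and that
\begin{equation}\label{eq:descent}
\JJ(\tau^+)\le\JJ(\tau)-\tfrac L2r^2+\tfrac\varepsilon{16}r .
\end{equation}
If $r\le\varepsilon/(4L)$, then $\tau^+$ is $\varepsilon$-stationary and $\JJ(\tau^+)\le\JJ(\tau)+\varepsilon/2$. Otherwise $\JJ$ decreases by at least $\varepsilon^2/(64L)$.

Rounding all coordinates down to a uniform grid preserves $\PP$. Choose the grid and an approximation $\tilde\JJ$ of $\JJ$ such that rounding and approximation each change values by at most $\varepsilon^2/(256L)$. Consider the local search problem with cost $\tilde\JJ$ on those grid points of $\PP$ whose cost does not exceed that of the rounded $\tau^0$. The neighbor of $\tau$ is the rounded $\tau^+$, provided it is feasible. At a local optimum we have $r\le\varepsilon/(4L)$, so $\tau^+$ solves \textsc{Desc}. Hence both problems are in PLS.

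The exact projected gradient step is a computable self-map of $\PP$ with Lipschitz constant at most $2$. Finding an approximate fixed point of such a map is in PPAD \cite{Pap94,EY10}. At a point with fixed point error at most $\varepsilon/(8L)$, we have $r\le\varepsilon/(4L)$. So \textsc{Stat} is in $\mathrm{PPAD}\cap\mathrm{PLS}$, which equals CLS by \cite[Theorem~6.1]{FGHS23}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BR21} Y.~Babichenko and A.~Rubinstein. Settling the complexity of Nash equilibrium in congestion games. In \emph{Proc.\ STOC 2021}, 1426--1437.

\bibitem{Ben73} C.~H. Bennett. Logical reversibility of computation. \emph{IBM J. Res. Develop.} 17 (1973), 525--532.

\bibitem{BK20} F.~Bestehorn and C.~Kirches. Matching algorithms and complexity results for constrained mixed-integer optimal control with switching costs. Optimization Online, 2020.

\bibitem{Buc25} C.~Buchheim. Extended formulations for binary optimal control problems. \emph{Math. Program.} 213 (2025), 1039--1062.

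\bibitem{BMM26} C.~Buchheim, C.~Meyer, and A.~Musalatov. Switching point optimization for abstract parabolic equations. arXiv preprint, February 2026.

\bibitem{Cub26} The computational landscape of constrained cubic regularization and quadratic programming. arXiv:2612.28880, 2026.

\bibitem{DP11} C.~Daskalakis and C.~Papadimitriou. Continuous local search. In \emph{Proc.\ SODA 2011}, 790--804.

\bibitem{DK26} A.~Del Pia and A.~Khajavirad. Treewidth and the complexity of box-constrained quadratic programs. arXiv:2609.35595, 2026.

\bibitem{DFI26} A.~Deligkas, M.~Fasoulakis, and S.~D. Ioannidis. The complexity of KKT points of quadratic programs with polynomially-bounded coefficients. arXiv:2611.03945, 2026.

\bibitem{DFS20} A.~Deligkas, J.~Fearnley, and R.~Savani. Tree polymatrix games are PPAD-hard. In \emph{Proc.\ ICALP 2020}.

\bibitem{EWA06} M.~Egerstedt, Y.~Wardi, and H.~Axelsson. Transition-time optimization for switched-mode dynamical systems. \emph{IEEE Trans. Automat. Control} 51 (2006), 110--115.

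\bibitem{EY10} K.~Etessami and M.~Yannakakis. On the complexity of Nash equilibria and other fixed points. \emph{SIAM J. Comput.} 39 (2010), 2531--2597.

\bibitem{FGHS23} J.~Fearnley, P.~W. Goldberg, A.~Hollender, and R.~Savani. The complexity of gradient descent: $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$. \emph{J. ACM} 70(1), 2023. arXiv:2011.01929.

\bibitem{FGHS24} J.~Fearnley, P.~W. Goldberg, A.~Hollender, and R.~Savani. The complexity of computing KKT solutions of quadratic programs. In \emph{Proc.\ STOC 2024}. arXiv:2311.13738.

\bibitem{GK02} F.~R. Gantmacher and M.~G. Krein. \emph{Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems}. AMS Chelsea, 2002.

\bibitem{HZ23} A.~Hollender and M.~Zampetakis. The computational complexity of finding stationary points in non-convex optimization. In \emph{Proc.\ COLT 2023}. Full version: arXiv:2310.09157.

\bibitem{HY20} P.~Hub\'a\v{c}ek and E.~Yogev. Hardness of continuous local search: query complexity and cryptographic lower bounds. \emph{SIAM J. Comput.} 49 (2020), 1128--1172.

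\bibitem{JPY88} D.~S. Johnson, C.~H. Papadimitriou, and M.~Yannakakis. How easy is local search? \emph{J. Comput. System Sci.} 37 (1988), 79--100.

\bibitem{MS96} V.~Maz'ya and G.~Schmidt. On approximate approximations using Gaussian kernels. \emph{IMA J. Numer. Anal.} 16 (1996), 13--29.

\bibitem{Moo90} C.~Moore. Unpredictability and undecidability in dynamical systems. \emph{Phys. Rev. Lett.} 64 (1990), 2354--2357.

\bibitem{Pap94} C.~H. Papadimitriou. On the complexity of the parity argument and other inefficient proofs of existence. \emph{J. Comput. System Sci.} 48 (1994), 498--532.

\bibitem{RH16} F.~R\"uffler and F.~M. Hante. Optimal switching for hybrid semilinear evolutions. \emph{Nonlinear Anal. Hybrid Syst.} 22 (2016), 215--227.

\bibitem{SOG17} B.~Stellato, S.~Ober-Bl\"obaum, and P.~J. Goulart. Second-order switching time optimization for switched dynamical systems. \emph{IEEE Trans. Automat. Control} 62 (2017), 5407--5414.

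\end{thebibliography}

\end{document}
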